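\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Equilibrium Arrival Times to a Queue with Order Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers choose when to join a single server queue that opens at time zero, and pay linear costs for waiting and for late service. We ask what happens if the index of arrival is rewarded instead of penalized, for example by selling every ticket at a fixed discount on the previous one. The population is fixed or Poisson, service times have any distribution with finite variance, and the reward per place is less than the cost of waiting for one more service. The unique symmetric equilibrium has a phase transition when the reward equals the tardiness cost of one mean service. With $N$ other customers, arrivals begin a time of order $N$ before the opening for smaller rewards, of order $\sqrt N$ at the critical reward, and a bounded time for larger rewards. In the last case we find the limit in closed form, and prove that away from the two ends of the day the system converges to a stationary $M/G/1$ queue. When rewards are counted as transfers, the critical reward lowers the price of anarchy from more than $2$ to $1+O(N^{-1/2})$. For a fixed population and non-constant service times, no schedule of appointments set in advance achieves a better order.
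\end{abstract}

\section{Introduction}\label{sec_intro}

Customers who want to be served early crowd in front of a server before it opens. Juneja and Shimkin \cite{JS} showed that, with linear waiting and tardiness costs and exponential service, this competition more than doubles the total cost. Ravner \cite{R} added a penalty $\gamma\ge0$ for every customer who arrives ahead of one, as in a hall with unmarked seats. He found that the price of anarchy remains above $2$. He also observed that the total of the order penalties is the same under every arrival pattern.

This observation suggests using the index of arrival as an instrument. An operator who hands out numbered tickets can make each ticket a little cheaper than the one before. This requires no clock and no appointments, and for a given number of customers its cost to the operator is known in advance. The result is Ravner's game with $\gamma<0$, which to our knowledge has not been studied. Can such an order reward remove the rush, and what takes its place? We answer both questions. The remainder of this section sets up the game, establishes its equilibrium and discusses earlier work.

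Let $\alpha$ and $\beta$ be the waiting and tardiness cost rates, $m$ the mean service time and $N$ the expected number of other customers. We assume that $\gamma>-(\alpha+\beta)m$ and that service times have a finite second moment $m_2$. Section \ref{sec_two} solves the game with two customers and exponential service. Section \ref{sec_general} shows that the general game changes its character at $\gamma=-\beta m$. For $\gamma\ge-\beta m$ the equilibrium cost is within $\sqrt{\alpha\beta m_2N}$ of $(\beta m+\gamma)N$. For $\gamma<-\beta m$ it converges, as $N\to\infty$, to
\[
\frac{\alpha}{\sigma}\log\Big(1+\frac\beta\alpha\Big),
\]
where $\sigma$ solves a scalar equation in the Laplace transform of the service time. The expected number of early birds then stays bounded, and in the middle of the day the system converges to a stationary $M/G/1$ queue with arrival rate $\beta/|\gamma|$. Section \ref{sec_poisson} gives an exact conservation law for a Poisson population, and the exponential rate at which the cost converges in that case. In section \ref{sec_social} we show that the price of anarchy, net of transfers, tends to $1+|1+\gamma/(\beta m)|$, and we compare the critical reward with appointment systems. Section \ref{sec_conclusion} lists some open questions.

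\begin{remark}
The principal results are Theorems \ref{thm_root}, \ref{thm_cost} and \ref{thm_stat}, and the welfare bounds in Theorems \ref{thm_poa} and \ref{thm_lower}. Only symmetric equilibria are considered.
\end{remark}

\subsection{Model}\label{sec_model}

A server opens at time zero and works in order of arrival, with ties broken uniformly at random. Early birds are allowed and there is no closing time. Service times are independent copies of a random variable $S>0$, with $m=\E S$ and $m_2=\E S^2<\infty$. We write $g(\theta)=1-\E e^{-\theta S}$. Each customer faces either exactly $N$ others (a \emph{fixed} population of $N+1$), or a Poisson number of others with mean $N$ (a \emph{Poisson} population). Here $N\ge1$. Unless stated otherwise, every result covers both cases.

A customer pays $\alpha>0$ per unit of time in the queue, $\beta>0$ per unit of time from the opening until her service begins, and $\gamma$ for each customer who precedes her. Put
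\[
\delta=(\alpha+\beta)m+\gamma,\qquad \kappa=\beta m+\gamma,\qquad
a=\frac\alpha\delta,\qquad r=1+\frac\beta\alpha .
\]
\emph{We assume throughout that $\delta>0$.} Thus $\gamma$ may be negative, but it is still better to arrive just before another customer than just after her.

Suppose the other customers arrive at independent times $T_i$ with cdf $F$, and let $\Lambda=NF$. Let $X(t)$ be the work they bring up to time $t$, and $X(s,t]=X(t)-X(s)$. For $t\ge0$ the cumulative idle time is $I(t)=\sup_{0\le s\le t}(s-X(s))^+$, and the workload is
\begin{equation}\label{eq_V}
V(t)=X(t)-t+I(t)=\sup_{s\le t}\big\{X(s,t]-(t-s^+)\big\}.
\end{equation}
We denote
\[
w(t)=\E V(t),\qquad p(t)=\P(V(t)=0),\qquad y(t)=\E I(t)=\int_0^tp(s)\,ds,
\]
and set $I(t)=y(t)=0$ for $t<0$. A customer who arrives alone at $t$ enters service at $X(t)+I(t)$, so her expected cost is
\begin{equation}\label{eq_cost}
c(t)=\delta\Lambda(t)-\alpha t+(\alpha+\beta)y(t).
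\end{equation}
At an atom of $F$, replace $\Lambda(t)$ by the average of $\Lambda(t-)$ and $\Lambda(t)$. For continuous $F$ and $t\ge0$, the identity $w=m\Lambda-t+y$ gives two more forms:
\begin{equation}\label{eq_cost2}
c(t)=\alpha w(t)+\beta y(t)+\kappa\Lambda(t)=(\alpha+\beta)w(t)+\beta t+\gamma\Lambda(t).
\end{equation}
The cdf $F$ is a symmetric equilibrium if $F$-almost every $t$ minimizes $c$. The minimal value is denoted by $c_e$.

We will use the Pollaczek--Khinchine formula \cite[Chapter VIII]{A} in the following form. Let $\Xi$ be a compound Poisson process with unit rate and jumps distributed as $S$. If $\nu m<1$, then $\sup_{u\ge0}\{\Xi(\nu u)-u\}$ is distributed as the stationary workload of the $M/G/1$ queue with arrival rate $\nu$. Its atom at zero, its mean and its Laplace transform are, respectively,
\begin{equation}\label{eq_PK}
1-\nu m,\qquad \frac{\nu m_2}{2(1-\nu m)},\qquad \frac{(1-\nu m)\theta}{\theta-\nu g(\theta)} .
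\end{equation}

\subsection{Preliminary analysis of the reward model}\label{sec_prelim}

The first two lemmata show that the form of the equilibrium known from \cite{JS,R} persists for negative $\gamma$ and general service. As in \cite{JS}, the equilibrium is found by varying the time of the first arrival.

\begin{lemma}\label{lem_form}
A symmetric equilibrium $F$ is continuous, and the end points of its support satisfy $-\infty<t_a<0\le t_b<\infty$. On $[t_a,t_b]$ we have $c(t)=c_e=-\alpha t_a$, and $\Lambda$ has the density
\begin{equation}\label{eq_rate}
\lambda(t)=\begin{cases}a,& t_a\le t<0,\\ a\,(1-rp(t)),&0\le t<t_b.\end{cases}
\end{equation}
Furthermore, $p(t)\ge1/r$ for $t\ge t_b$, and $p(t_b)<1$.
\end{lemma}

\begin{proof}
Since $\delta>0$, an atom at $t$ would give $c(t-)<c(t)$. So $F$ and $c$ are continuous, and $c=c_e$ on the support. The support is bounded because $c(t)\ge\alpha t^-+\beta t^+-|\gamma|N$.

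On an interval where $\Lambda$ is constant, the probability of an empty system cannot decrease, so $y$ and $c$ are convex there. In a gap of the support this gives $c\le c_e$, and hence $c=c_e$ on all of $[t_a,t_b]$. Differentiating \eqref{eq_cost} shows that, almost everywhere on this interval, $\Lambda'=a$ at negative times and $\Lambda'=a(1-rp)$ at positive times. If $t_a\ge0$, then $p\ge1-\Lambda$ would make $\Lambda'$ negative just after $t_a$. If $t_b<0$, then $c$ would decrease just after $t_b$. Thus $t_a<0\le t_b$, and $c_e=c(t_a)=-\alpha t_a$.

For $t\ge t_b$ we have $p(t)=\P(V(t_b)\le t-t_b)$, which is non-decreasing and right continuous. The right derivative of $c$ at $t_b$ is $\alpha(rp(t_b)-1)$, and it must be non-negative. Finally, choose $s>0$ with $\P(S>s)>0$. With positive probability some customer arrives in $(t_b-s,t_b]$ and needs more than $s$ units of service, so $p(t_b)<1$.
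\end{proof}

\begin{lemma}\label{lem_unique}
There is exactly one symmetric equilibrium.
\end{lemma}

\begin{proof}
For $\tau>0$ consider the equation
\begin{equation}\label{eq_ivp}
L(t)=a(\tau+t)^+\quad(t\le0),\qquad L(t)=a\tau+a\int_0^t(1-rp(s))^+ds\quad(t\ge0).
\end{equation}
Here $p$ is computed from the cdf $\min(L,N)/N$, and any missing mass represents customers who never arrive. By Lemma \ref{lem_form}, the function $\Lambda$ of an equilibrium solves \eqref{eq_ivp} with $\tau=-t_a$.

The value $p(t)$ depends only on the arrivals in $[0,t]$, with the early birds placed at zero. Truncating two measures to their first $N$ units of mass at most doubles their variation distance. Coupling the arrival times therefore gives, for two candidates $L$ and $\tilde L$,
\[
|p(t)-\tilde p(t)|\le2|L(0)-\tilde L(0)|+2\int_0^t|L'(s)-\tilde L'(s)|\,ds .
\]
By Picard iteration for $L'$ in $L^1$ and Gronwall's inequality, \eqref{eq_ivp} has a unique solution $L_\tau$. For each $t$, both $L_\tau(t)$ and the corresponding $p_\tau(t)$ are continuous in $\tau$.

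An empty system stays empty until the next arrival, so $p(t)\ge p(s)-(L(t)-L(s))$ for $0\le s\le t$. Suppose $p(s)>1/r$. As long as $L(t)-L(s)<p(s)-1/r$, the integrand in \eqref{eq_ivp} vanishes. Hence $L$ is constant on $[s,\infty)$. Such an $s$ exists, since the number of customers is finite and so $p(t)\to1$. The same $s$ serves for all nearby values of $\tau$, and therefore $L_\tau(\infty)$ is continuous in $\tau$.

For small $\tau$ we have $p(0)\ge1-a\tau>1/r$, so $L_\tau(\infty)=a\tau<N$. For $\tau=N/a$ we have $L_\tau(\infty)\ge N$. Choose $\tau$ with $L_\tau(\infty)=N$ and put $\Lambda=L_\tau$. Then $c>\alpha\tau$ before $-\tau$, $c=\alpha\tau$ on $[-\tau,0]$, and $c'=\alpha(rp-1)^+$ after zero. The cost rises only after the arrivals have ended, so this is an equilibrium.

Two equilibria with the same $\tau$ coincide. Suppose there are two with $\tau_1<\tau_2$. By \eqref{eq_cost}, $\Lambda_j(t)\ge a(\tau_j+t-ry_j(t))$ for all $t$, with equality on $[-\tau_j,t_{b,j}]$. If $\Lambda_2\ge\Lambda_1$ on $(-\infty,t]$, then the quantile coupling of the arrival times gives $y_2(t)\le y_1(t)$. If also $t\in[-\tau_1,t_{b,1}]$, it follows that
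\[
\Lambda_2(t)-\Lambda_1(t)\ge a(\tau_2-\tau_1)>0 .
\]
The hypothesis holds at $t=-\tau_1$, and by continuity and the last display it persists up to $t_{b,1}$. But then $\Lambda_2(t_{b,1})>N$, which is impossible.
\end{proof}

From now on all quantities refer to this equilibrium. For a fixed population let $V^\circ(t)$ be the workload when one specified customer among the $N$ is deleted. For a Poisson population let $V^\circ=V$. In both cases $V^\circ\le V$. The next lemma is a version of the Tak\'acs equation \cite{T}.

\begin{lemma}\label{lem_forward}
Let $h(v)=v^2$, or $h(v)=e^{-\theta v}$ with $\theta>0$. Then $\E h(V(t))$ is absolutely continuous on $[0,t_b]$, with derivative
\[
\lambda(t)\,\E\big[h(V^\circ(t)+S)-h(V^\circ(t))\big]-\E\big[h'(V(t));\,V(t)>0\big],
\]
where $S$ is independent of $V^\circ(t)$.
\end{lemma}

\begin{proof}
Almost surely,
\[
h(V(t))-h(V(0))=\sum_{0<T_i\le t}\big[h(V(T_i-)+S_i)-h(V(T_i-))\big]-\int_0^th'(V(s))\mathbf 1_{\{V(s)>0\}}ds .
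\]
All terms are integrable because $m_2<\infty$. The workload $V(T_i-)$ is generated by the customers other than $i$. Take expectations, conditioning on $(T_i,S_i)$ for a fixed population and using the Mecke formula for a Poisson population.
\end{proof}

\subsection{Related literature}\label{sec_literature}

The choice of an arrival time to a stochastic queue was first studied by Glazer and Hassin \cite{GH}, and the field is surveyed by Haviv and Ravner \cite{HR}. Tardiness costs were treated by Jain, Juneja and Shimkin \cite{JJS} in a fluid model, and by Haviv \cite{H} and Juneja and Shimkin \cite{JS} with exponential service. The latter paper proves that the price of anarchy exceeds $2$ and tends to $2$. Breinbjerg \cite{B} allows general service times and non-linear utility, without index costs. The closest work is \cite{R}, whose cost function we use. For $\gamma\ge0$ and exponential service it proves that $\kappa N<c_e<\kappa N+\alpha mN$. Theorem \ref{thm_root} reduces the width of this range to order $\sqrt N$.

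In a fluid bottleneck, a toll that varies with the time of day can eliminate the queue. This idea is due to Vickrey \cite{V}. Up to a constant, our critical reward charges each customer for the delay that her service causes to those behind her, as in Dolan's \cite{D} mechanism for priority queues. These works make it natural to expect that $\gamma=-\beta m$ is the efficient value. They do not describe the stochastic timing game at this value or beyond it. Lariviere and Van Mieghem \cite{LV} obtain Poisson arrivals as the limit of a discrete time game in which customers avoid congestion over a given set of periods. In our game the arrival rate and the length of the day are both determined in equilibrium. Armony, Atar and Honnappa \cite{AAH} show, in a model with overtime costs, that appointments set in advance incur a loss on the diffusion scale. Theorem \ref{thm_lower} is an elementary bound of the same kind.

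At the critical reward, \eqref{eq_V} becomes $V=-t_a+(X-m\Lambda)-r\E I+I$. Baker, Hambly and Jettkant \cite{BHJ} study this equation with a Brownian motion in place of $X-m\Lambda$. For $r>1$ they prove that the solution breaks down in finite time, when an atom of mass at least $1/r$ forms at zero. This parallels the end of the arrivals in Lemma \ref{lem_form}. Finally, the bound in Theorem \ref{thm_root} has the form of Scarf's \cite{S} distribution-free bound for the newsvendor problem. Our proofs use neither result.

\section{Two customer game}\label{sec_two}

We begin with a case that can be solved completely.

\begin{theorem}
Suppose there are two customers, service is exponential with rate $\mu$, and $\gamma<0$. Let $b=\mu|\gamma|/\delta$. The equilibrium density is
\[
f(t)=\begin{cases}\alpha/\delta,&t_a\le t<0,\\[2pt]
\dfrac{\beta}{|\gamma|}\big(1-e^{-b(t_b-t)}\big),&0\le t\le t_b,\end{cases}
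\]
where $t_a$ and $t_b$ are determined by $F(0)=\frac{\beta+\delta f(0)}{\alpha+\beta}$ and $F(t_b)=1$.
\end{theorem}

\begin{proof}
Let $q=1-p$ be the probability that the other customer is present. Then $q(0)=F(0)$ and $q'=f-\mu q$. If $t_b=0$ then $p(t_b)=0$, contrary to Lemma \ref{lem_form}, so $t_b>0$. On $[0,t_b)$, \eqref{eq_rate} reads $\delta f=(\alpha+\beta)q-\beta$. Eliminating $q$ gives $f'=b(f-\beta/|\gamma|)$. Since $p$ is continuous, $f\ge0$ and $p(t_b)\ge1/r$, we have $f(t_b-)=0$. This yields the formula. The resulting total mass $F(0)+\int_0^{t_b}f$ is strictly increasing in $t_b$, so the two conditions determine $t_b$ and $t_a=-F(0)/a$.
\end{proof}

\begin{remark}
As $\gamma\uparrow0$ we recover the linear density of \cite{JS}. For $\gamma<0$ the equation for $f$ has the positive rest point $\beta/|\gamma|$. This rest point is unstable, and the solution is selected by the condition at $t_b$. For this reason the general analysis below also works backwards from $t_b$.
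\end{remark}

\section{Any number of customers}\label{sec_general}

We return to general service times and general $N$. We first state the three results, and then prove them in turn. Recall that $c_e/\alpha$ is the length of the period of early arrivals, and that $\Lambda(0)=c_e/\delta$ is the expected number of early birds among the other customers.

\begin{theorem}\label{thm_root}
For every $N$,
\[
0<c_e-\kappa^+N\le\sqrt{\alpha\beta m_2N}.
\]
If $\kappa=0$, then also $\liminf_{N\to\infty}c_e/\sqrt N>0$.
\end{theorem}

We call the reward \emph{large} if $\kappa<0$, that is, if $-(\alpha+\beta)m<\gamma<-\beta m$. In this case $am>1$. The function $g$ is bounded and strictly concave with $g(0)=0$ and $g'(0)=m$, so the equation
\begin{equation}\label{eq_sigma}
a\,g(\sigma)=\sigma
\end{equation}
has a unique root $\sigma>0$. Define
\[
c_\infty=\frac\alpha\sigma\log r,\qquad \lambda^*=\frac\beta{|\gamma|},\qquad \rho=\lambda^*m<1,\qquad w^*=\frac{\beta m_2}{2|\kappa|}.
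\]
Let $V^*=\sup_{u\ge0}\{\Xi(\lambda^*u)-u\}$ be the stationary $M/G/1$ workload with arrival rate $\lambda^*$. By \eqref{eq_PK}, $\E V^*=w^*$.

\begin{theorem}\label{thm_cost}
If the reward is large, then $c_e<c_\infty$ for every $N$, and $c_e\to c_\infty$ as $N\to\infty$. For a fixed population, $c_\infty-c_e=\Theta(1/N)$.
\end{theorem}

\begin{theorem}\label{thm_stat}
If the reward is large, then $t_b=N/\lambda^*+O(1)$. If $N\to\infty$ and $t=t(N)$ satisfies $t\to\infty$ and $t_b-t\to\infty$, then:
\begin{itemize}
\item[(1)] the arrival rate $\lambda(t)$ tends to $\lambda^*$;
\item[(2)] $V(t)$ converges in distribution to $V^*$, and $w(t)\to w^*$;
\item[(3)] $\Lambda(t)-\lambda^*t\to\big((\alpha+\beta)w^*-c_\infty\big)/|\gamma|$.
\end{itemize}
\end{theorem}

\subsection{The square root bound}

At time $t_b$ the system is empty with probability at least $1/r$, which forces the workload to have a large variance. We compare this with the variance that $N$ customers can produce.

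\begin{proof}[Proof of Theorem \ref{thm_root}]
Put $z=c_e-\kappa^+N$. If $\kappa\le0$, then $z=-\alpha t_a>0$. If $\kappa>0$, then $z=\alpha w(t_b)+\beta y(t_b)>0$. In either case \eqref{eq_cost2} gives
\begin{equation}\label{eq_z}
\alpha w(t)\ge(z-\beta y(t))^+,\qquad 0\le t\le t_b .
\end{equation}
Lemma \ref{lem_forward} and $V^\circ\le V$ imply $(\E V^2)'\le\lambda(2mw+m_2)-2w$. Since $w'=m\lambda-1+p$, we obtain
\[
(\Var V)'\le m_2\lambda-2wp .
\]
Also $\Var V(0)\le m_2\Lambda(0)$. Integrating, and using $y'=p$ and \eqref{eq_z},
\begin{align*}
\Var V(t_b)&\le m_2N-\frac2\alpha\int_0^{y(t_b)}(z-\beta u)^+du\\
&=m_2N-\frac{z^2-\big((z-\beta y(t_b))^+\big)^2}{\alpha\beta}
\le m_2N-\frac{z^2}{\alpha\beta}+\frac\alpha\beta w(t_b)^2 .
\end{align*}
On the other hand, $\P(V(t_b)>0)\le\beta/(\alpha+\beta)$. By the Cauchy--Schwarz inequality $w(t_b)^2\le\frac{\beta}{\alpha+\beta}\E V(t_b)^2$, that is, $\Var V(t_b)\ge\frac\alpha\beta w(t_b)^2$. The terms in $w(t_b)$ cancel, and $z^2\le\alpha\beta m_2N$.

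Now let $\kappa=0$ and choose $t$ with $F(t)=1/2$. Since $\Lambda(0)=O(\sqrt N)$, we have $t>0$ for large $N$. The inequalities $V(t)\ge(X(t)-t)^+$ and $I(t)\ge(t-X(t))^+$ give
\[
c_e=\alpha w(t)+\beta y(t)\ge\min(\alpha,\beta)\inf_x\E|X(t)-x| .
\]
Here $X(t)$ is the sum of a Binomial$(N,1/2)$ or Poisson$(N/2)$ number of service times, and its variance is at least $m_2N/4$. By the central limit theorem, the infimum is at least a positive constant times $\sqrt N$ for large $N$.
\end{proof}

\begin{remark}
The bound cannot be multiplied by a universal constant smaller than one. For two customers, exponential service and $\gamma=0$, the solution in \cite{JS} has $c_e=m\sqrt{2\alpha\beta+\beta^2}$. The ratio of $c_e-\kappa$ to $\sqrt{\alpha\beta m_2}$ then tends to one as $\beta/\alpha\to0$.
\end{remark}

\subsection{Large rewards: the equilibrium cost}

In this subsection and the next the reward is large. The letter $C$ and the $O(\cdot)$ terms denote constants that depend only on $\alpha,\beta,\gamma$ and the service distribution. The central quantity is
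\[
\psi(t)=r\,\E e^{-\sigma V(t)}-1 .
\]
Although the arrival rate depends on the law of the workload, the choice \eqref{eq_sigma} makes $\psi$ satisfy a simple linear equation.

\begin{lemma}\label{lem_psi}
There is a function $R$ with $0\le R(t)\le r\sigma^2\,\E[V(t)-V^\circ(t)]$ such that, for $0\le t\le t_b$,
\begin{equation}\label{eq_psi}
\psi(t)=\psi(t_b)e^{-\sigma r(y(t_b)-y(t))}+\int_t^{t_b}R(s)e^{-\sigma r(y(s)-y(t))}ds .
\end{equation}
Consequently $\psi>0$ on $[0,t_b]$, and $c_e<c_\infty$.
\end{lemma}

\begin{proof}
Let $\phi=\E e^{-\sigma V}$ and $\phi^\circ=\E e^{-\sigma V^\circ}$. Lemma \ref{lem_forward} gives $\phi'=-\lambda g(\sigma)\phi^\circ+\sigma(\phi-p)$. By \eqref{eq_rate} and \eqref{eq_sigma}, $\lambda g(\sigma)=\sigma(1-rp)$. Hence
\[
\psi'=\sigma rp\,\psi-R,\qquad R=r\lambda g(\sigma)(\phi^\circ-\phi).
\]
The bounds on $R$ follow from $0\le\lambda g(\sigma)\le\sigma$ and $0\le\phi^\circ-\phi\le\sigma\E[V-V^\circ]$. Solving backwards from $t_b$ gives \eqref{eq_psi}. Lemma \ref{lem_form} shows that $\phi(t_b)>p(t_b)\ge1/r$. So $\psi(t_b)>0$, and $\psi>0$ throughout.

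Let $\tau=c_e/\alpha$. Then $g(\sigma)\Lambda(0)=\sigma\tau$, so
\begin{equation}\label{eq_psi0}
1+\psi(0)=\begin{cases}r(1-\sigma\tau/N)^N&\text{for a fixed population},\\ re^{-\sigma\tau}&\text{for a Poisson population}.\end{cases}
\end{equation}
In both cases $1<re^{-\sigma\tau}$, which means that $c_e<c_\infty$.
\end{proof}

To make use of \eqref{eq_psi} we need bounds on the workload that are uniform in $N$. The next lemma uses only the continuity of $F$.

\begin{lemma}\label{lem_ui}
For each $\varepsilon>0$, the random variables
\[
Y_\varepsilon(t)=\sup_{s\le t}\big\{X(s,t]-(1+\varepsilon)m(\Lambda(t)-\Lambda(s))\big\}
\]
are uniformly integrable over all $N$ and $t$.
\end{lemma}

\begin{proof}
The points $x_i=(\Lambda(t)-\Lambda(T_i))\bmod N$ are independent and uniform on $[0,N)$. With $\Xi_N(x)=\sum_iS_i\mathbf 1_{\{x_i\le x\}}$ we have
\[
0\le Y_\varepsilon(t)\le\sup_{0\le x\le N}\{\Xi_N(x)-(1+\varepsilon)mx\}.
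\]
For a Poisson population, $\Xi_N$ is distributed as $\Xi$ on $[0,N]$. The supremum is then stochastically bounded by a stationary $M/G/1$ workload with load $1/(1+\varepsilon)$, which is integrable by \eqref{eq_PK}.

For a fixed population choose an integer $J\ge2$ with $J/(J-1)<1+\varepsilon$, and divide $[0,N]$ into $J$ equal intervals. The supremum is at most the sum of the $J$ suprema of the increments from the left ends of these intervals. These suprema are identically distributed, so it suffices to bound the first. Represent each $x_i$ as the first point of an independent Poisson process with intensity $1/(N-x)$. On $[0,N/J]$ the superposition of these $N$ processes has intensity at most $J/(J-1)$. So the first supremum is stochastically bounded by a stationary $M/G/1$ workload with load $J/((J-1)(1+\varepsilon))<1$.
\end{proof}

\begin{lemma}\label{lem_bounded}
For all $N$ and $0\le t\le t_b$,
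\[
w(t)\le C\qquad\text{and}\qquad \E[V(t)-V^\circ(t)]\le C/N .
\]
Moreover, there are a constant $\eta\in(0,1)$ and random variables $Y(t)\ge0$, uniformly integrable over $N$ and $t$, such that
\begin{equation}\label{eq_memory}
X(s,t]-(t-s^+)\le Y(t)-\eta(t-s^+)\qquad\text{for all }s\le t .
\end{equation}
\end{lemma}

\begin{proof}
For $s\le t$ write $D=\Lambda(t)-\Lambda(s)$ and $\Delta=t-s^+$. We bound $D$ in two ways. First, \eqref{eq_cost2} gives
\begin{equation}\label{eq_line}
\Lambda(t)=\lambda^*t+\frac{(\alpha+\beta)w(t)-c_e}{|\gamma|},\qquad0\le t\le t_b .
\end{equation}
Put $K=(\alpha+\beta)m/|\gamma|>1$. Using $w(s)\ge0$ when $s\ge0$, and $D\le\Lambda(t)$ and $c_e>0$ when $s<0$, we get
\begin{equation}\label{eq_D1}
mD\le\rho\Delta+Kw(t).
\end{equation}
Second, for $0<\theta\le\sigma$, the positivity of $\psi$ and \eqref{eq_V} give
\[
\frac1r<\E e^{-\theta V(t)}\le e^{\theta\Delta}\,\E e^{-\theta X(s,t]}\le e^{\theta\Delta-g(\theta)D}.
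\]
Since $g(\theta)/\theta\to m$ as $\theta\downarrow0$, for every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $N$, $s$ and $t$, with
\begin{equation}\label{eq_D2}
mD\le(1+\varepsilon)\Delta+C_\varepsilon .
\end{equation}
Let $q=1/(4K)$. As $\rho<1$, we can choose $\varepsilon\in(0,1)$ so that
\[
(1+\varepsilon)\big[q\rho+(1-q)(1+\varepsilon)\big]\le1\qquad\text{and}\qquad\eta:=1-(1+\varepsilon)\rho>0 .
\]
Averaging \eqref{eq_D1} and \eqref{eq_D2} with weights $q$ and $1-q$ yields
\[
(1+\varepsilon)mD\le\Delta+\tfrac12w(t)+2C_\varepsilon .
\]
By \eqref{eq_V}, $V(t)\le Y_\varepsilon(t)+\frac12w(t)+2C_\varepsilon$. Taking expectations gives $w(t)\le2\E Y_\varepsilon(t)+4C_\varepsilon\le C$. Now \eqref{eq_D1} gives \eqref{eq_memory}, with $Y(t)=Y_\varepsilon(t)+2Kw(t)$.

It remains to bound $\E[V-V^\circ]$ for a fixed population. By \eqref{eq_memory}, the supremum in \eqref{eq_V} may be restricted to the set $H$ of those $s\le t$ with $t-s^+\le Y(t)/\eta$. Deleting customer $i$ lowers $V(t)$ by at most $S_i$, and does not lower it at all unless $T_i\in(s,t]$ for some $s\in H$. The sum of these $N$ decrements is therefore at most $\sup_{s\in H}X(s,t]$, which by \eqref{eq_memory} is at most $Y(t)/\eta$. By symmetry, $N\,\E[V(t)-V^\circ(t)]\le\E Y(t)/\eta$.
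\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cost}]
The inequality $c_e<c_\infty$ is in Lemma \ref{lem_psi}. Since $w$ and $c_e$ are bounded, \eqref{eq_line} and $y=w-m\Lambda+t$ give, uniformly on $[0,t_b]$,
\begin{equation}\label{eq_linear}
\Lambda(t)=\lambda^*t+O(1),\qquad y(t)=(1-\rho)t+O(1),\qquad t_b=N/\lambda^*+O(1).
\end{equation}
We insert this in \eqref{eq_psi}, together with $\psi(t_b)\le r-1$ and $R\le C/N$, and obtain
\begin{equation}\label{eq_small}
0<\psi(t)\le Ce^{-\sigma r(1-\rho)(t_b-t)}+C/N .
\end{equation}
In particular $\psi(0)=O(1/N)$. For a Poisson population, \eqref{eq_psi0} now shows that $\sigma\tau\to\log r$, where $\tau=c_e/\alpha$. For a fixed population $\tau$ is bounded, and taking logarithms in \eqref{eq_psi0} gives
\[
\log r-\sigma\tau=\log(1+\psi(0))+\frac{\sigma^2\tau^2}{2N}+O(N^{-2}).
\]
So again $\sigma\tau\to\log r$. Since $\psi(0)>0$, the right side is of exact order $1/N$.
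\end{proof}

\subsection{Large rewards: the stationary queue}

By \eqref{eq_small}, far from $t_b$ the workload nearly satisfies $\E e^{-\sigma V}=1/r$. The stationary workload satisfies this equation exactly. Indeed $1-\lambda^*/a=r(1-\rho)$, so \eqref{eq_PK} and \eqref{eq_sigma} give
\begin{equation}\label{eq_star}
\E e^{-\sigma V^*}=\frac{1-\rho}{1-\lambda^*/a}=\frac1r .
\end{equation}
We combine this fact with a comparison of sample paths at the times when $w$ is largest and smallest.

\begin{proof}[Proof of Theorem \ref{thm_stat}]
The estimate of $t_b$ is in \eqref{eq_linear}. Call a sequence $(N_n,t_n)$ \emph{central} if $N_n$, $t_n$ and $t_b-t_n$ all tend to infinity. Below, functions evaluated at $t_n$ or $t_n-u$ belong to the game with $N=N_n$. For $0\le u\le t_n$ let $\ell_n(u)=\Lambda(t_n)-\Lambda(t_n-u)$. By \eqref{eq_line},
\begin{equation}\label{eq_ell}
\ell_n(u)=\lambda^*u+\frac{\alpha+\beta}{|\gamma|}\big(w(t_n)-w(t_n-u)\big).
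\end{equation}
These functions are non-decreasing and $a$-Lipschitz. So every central sequence has a subsequence along which $\ell_n$ converges locally uniformly to some $\ell$, with $\ell(u)=\lambda^*u+O(1)$. Put
\[
V_\ell=\sup_{u\ge0}\{\Xi(\ell(u))-u\}.
\]

\emph{Step 1. Along such a subsequence $V(t_n)$ converges in distribution to $V_\ell$, and $w(t_n)\to\E V_\ell$. If $\ell(u)=\lambda^*u$ for all $u$, then also $p(t_n)\to1-\rho$.}

Fix $M>0$. By \eqref{eq_memory}, restricting the supremum in \eqref{eq_V} to $t_n-s^+\le M$ changes it with probability at most $C/M$. By the law of large numbers, restricting the supremum in $V_\ell$ to $u\le M$ changes it with a probability that tends to zero as $M\to\infty$. It therefore suffices to compare the restricted suprema.

For large $n$ we have $t_n>M$ and $\Lambda(t_n)>aM$. The restricted supremum then depends only on those points $x_i$ in the proof of Lemma \ref{lem_ui} that lie in $[0,aM]$, and on their service times. By the Poisson approximation of the binomial distribution, these can be coupled to equal the jumps of $\Xi$ on $[0,aM]$ with probability tending to one. Label them in increasing order of $x_i$. Almost surely, the restricted supremum is the maximum of $0$ and the finitely many terms
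\[
S_1+\dots+S_i-\ell_n^{-1}(x_i)\qquad\text{with }\ell_n^{-1}(x_i)<M,
\]
where $\ell_n^{-1}(x)=\inf\{u:\ell_n(u)\ge x\}$. The same holds for $V_\ell$, with $\ell^{-1}$ in place of $\ell_n^{-1}$. For all but countably many $x$ we have $\ell_n^{-1}(x)\to\ell^{-1}(x)\ne M$. So the maxima converge almost surely, which proves convergence in distribution. The means converge because $V(t_n)\le Y(t_n)$. If $\ell$ is linear, the limiting terms $S_1+\dots+S_i-x_i/\lambda^*$ are almost surely non-zero. The indicator that the maximum equals zero then converges as well, and $p(t_n)\to\P(V^*=0)=1-\rho$.

\emph{Step 2. Along every central sequence, $w(t_n)\to w^*$.}

The set of limits of $w(t_n)$ along central sequences is non-empty and bounded, and it is closed by a diagonal argument. Let $\overline w$ be its largest element. Choose a central sequence with $w(t_n)\to\overline w$ and $\ell_n\to\ell$. For fixed $u$ the sequence $(N_n,t_n-u)$ is also central, so $\limsup w(t_n-u)\le\overline w$. By \eqref{eq_ell}, $\ell(u)\ge\lambda^*u$ for all $u$, and hence $V_\ell\ge V^*$ on every path of $\Xi$. But Step 1, \eqref{eq_small} and \eqref{eq_star} give
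\[
\E e^{-\sigma V_\ell}=\frac1r=\E e^{-\sigma V^*}.
\]
Therefore $V_\ell=V^*$ almost surely, and $\overline w=\E V_\ell=w^*$. For the smallest element of the set, the same argument gives $V_\ell\le V^*$, and so that element also equals $w^*$.

\emph{Step 3.} By Step 2 and \eqref{eq_ell}, $\ell_n(u)\to\lambda^*u$ along every central sequence. Step 1 now gives property (2). It also gives $\lambda(t_n)\to a(1-r(1-\rho))=\lambda^*$, which is property (1). Property (3) follows from \eqref{eq_line} and Theorem \ref{thm_cost}.
\end{proof}

\subsection{Example}

For exponential service with rate $\mu$, equation \eqref{eq_sigma} gives $\sigma=a-\mu$. For a large reward we thus have
\[
c_\infty=\frac{\alpha(\alpha+\beta+\gamma\mu)}{\mu\,|\beta+\gamma\mu|}\log\Big(1+\frac\beta\alpha\Big).
\]
Take $\alpha=\beta=\mu=1$. With $\gamma=0$ and large $N$, about half of the customers come before the opening. With $\gamma=-1$ we have $\Lambda(0)\le\sqrt{2N}$. With $\gamma=-3/2$ we have $\Lambda(0)<2\log2\approx1.39$ however large the population is, and in the middle of the day the system approaches an $M/M/1$ queue with load $2/3$.

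\section{Poisson population}\label{sec_poisson}

For a Poisson population the term $R$ in Lemma \ref{lem_psi} vanishes. This gives an exact identity and much faster convergence.

\begin{theorem}\label{thm_poisson}
Suppose the population is Poisson and the reward is large. Then
\[
\big(r\,\E e^{-\sigma V(t)}-1\big)\,e^{-\sigma r\,\E I(t)}=e^{\sigma(c_\infty-c_e)/\alpha}-1,\qquad0\le t\le t_b .
\]
Furthermore, $c_\infty-c_e=\Theta(e^{-\zeta N})$ as $N\to\infty$, where $\zeta=\sigma|\kappa|\big(\frac1\alpha+\frac1\beta\big)$.
\end{theorem}

\begin{proof}
The identity follows from \eqref{eq_psi} with $R=0$ and from \eqref{eq_psi0}. We apply it at $t=t_b$. By \eqref{eq_linear}, $\sigma ry(t_b)=\zeta N+O(1)$. Since $\psi(t_b)\le r-1$, it remains to bound $\psi(t_b)$ away from zero. Let $q=1-p(t_b)\in(0,1-1/r]$. Jensen's inequality, conditionally on $V(t_b)>0$, and Lemma \ref{lem_bounded} give
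\[
\psi(t_b)\ge r(1-q)-1+rq\,e^{-\sigma C/q}.
\]
The right side is continuous and positive on $(0,1-1/r]$, and tends to $r-1$ as $q\downarrow0$. Its infimum is therefore positive.
\end{proof}

\section{Social optimization and Price of Anarchy}\label{sec_social}

We now regard the index payments as transfers between the customers and the operator. They average $\gamma N/2$ per customer under any arrival pattern, so a flat fee can balance the budget without changing the incentives. The social cost per customer in equilibrium is $c_e-\gamma N/2$.

As in \cite{JS,R}, the benchmark is a planner who watches the server and sends in a customer whenever it becomes free. There is then no waiting, and the cost per customer is $\beta mN/2$. Hence
\[
PoA=\frac{c_e-\gamma N/2}{\beta mN/2}.
\]
In \cite{R} the index costs are real losses and appear in both the numerator and the denominator. The two definitions agree when $\gamma=0$.

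\subsection{The best reward}

\begin{theorem}\label{thm_poa}
For every $N$ and every $\gamma>-(\alpha+\beta)m$,
\[
0<PoA-1-\Big|1+\frac\gamma{\beta m}\Big|\le2\sqrt{\frac{\alpha m_2}{\beta m^2N}} .
\]
In particular, $PoA\to1$ as $N\to\infty$ if and only if $\gamma=-\beta m$.
\end{theorem}

\begin{proof}
Since $\gamma=\kappa-\beta m$, we have
\[
c_e-\frac{\gamma N}2=\frac{\beta mN}2+\frac{|\kappa|N}2+(c_e-\kappa^+N).
\]
Divide by $\beta mN/2$ and apply Theorem \ref{thm_root}.
\end{proof}

To set the critical reward, the operator needs to know only $\beta m$. It does not depend on the population size, the waiting cost or the shape of the service distribution.

\subsection{Comparison with appointments}

Suppose instead that the operator can dictate the arrival times, but must do so in advance. We show that this does not improve the order $N^{-1/2}$. Let $\varphi$ and $\Phi$ be the standard normal density and cdf.

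\begin{theorem}\label{thm_lower}
Suppose the population is fixed and $\Var S>0$. For any joint distribution of the $N+1$ arrival times that is independent of the service times, the ratio of the expected social cost to the benchmark is at least
\[
1+\frac{K_0+o(1)}{\sqrt N},\qquad
K_0=\frac{4(\alpha+\beta)\sqrt{\Var S}}{3\beta m}\,\varphi\big(\Phi^{-1}(1/r)\big),
\]
where the $o(1)$ term does not depend on that distribution.
\end{theorem}

\begin{proof}
Consider the customer with $j$ predecessors. Let $A_j$ be her arrival time, $B_j$ the start of her service and $Z_j$ the total service time of her predecessors. Then $Z_j$ is a sum of $j$ independent copies of $S$, and is independent of $A_j$. Since $B_j\ge\max(A_j,Z_j)$, her expected cost $\E[\alpha(B_j-A_j)+\beta B_j]$ is at least $\beta mj+n_j$, where
\[
n_j=\inf_x\E\big[\alpha(Z_j-x)^++\beta(x-Z_j)^+\big].
\]
For a standard normal variable in place of $Z_j$, the infimum is attained at $x=\Phi^{-1}(1/r)$ and equals $(\alpha+\beta)\varphi(\Phi^{-1}(1/r))$. The standardized sums $Z_j$ converge to the normal law and have bounded second moments, so they converge in the Wasserstein-1 distance. The loss is Lipschitz in $Z_j$, uniformly in $x$. Hence
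\[
n_j\sim(\alpha+\beta)\,\varphi\big(\Phi^{-1}(1/r)\big)\sqrt{j\Var S}.
\]
Summing over $0\le j\le N$ and dividing by $\beta mN(N+1)/2$ completes the proof.
\end{proof}

For exponential service and $\alpha=\beta$, the critical reward gives $PoA\le1+2.83/\sqrt N$ for every $N$. For large $N$, the best enforced schedule has a ratio of at least $1+1.06/\sqrt N$.

\section{Concluding Remarks}\label{sec_conclusion}

We have studied the arrival game with a negative index cost. A reward of $\beta m$ per place makes the symmetric equilibrium asymptotically efficient. A reward strictly between $\beta m$ and $(\alpha+\beta)m$ replaces the rush by a stationary $M/G/1$ queue in the large population limit. The limiting equilibrium cost is then explicit, although we have no formula for the transient part of the arrival distribution.

Several questions remain open. At the critical reward we have found the order of $c_e$, but we have not shown that $c_e/\sqrt N$ converges. For a Poisson population we expect the limit to be governed by the breakdown time in \cite{BHJ}. We have not treated rewards of $(\alpha+\beta)m$ or more, and we have not excluded asymmetric equilibria. It would also be interesting to know how far a non-linear reward can narrow the gap between the constants in Theorems \ref{thm_poa} and \ref{thm_lower}.

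\end{document}
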